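# Statistical Inference under Rank-Dependent Coarsening: Consistent Estimation of the Entire Model for Generic Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incomplete rankings that arise when a Plackett-Luce ranking of $K\ge 3$ items is reduced to the items on a random set of ranks. The ranks are not observed, and their distribution is unknown. It is known that the order of the Plackett-Luce weights can be recovered consistently from such data. We show that, outside a parameter set of measure zero, the data also determine the weights themselves and the distribution of the ranks. The only requirement is that some observations have length at least two, so pairwise comparisons suffice. Under this requirement, maximum likelihood recovers the order for all distinct weights and every coarsening. For generic parameters, it also recovers the entire model at the rate $N^{-1/2}$ from $N$ observations. The stronger goal has a price. For fixed $K$ and pairwise observations, if the weights differ by order $\varepsilon$, estimating their spread with a small relative error can require order $\varepsilon^{-(2K-2)}$ observations, whereas order $\varepsilon^{-2}$ suffice for the ranking.

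## 1. Introduction

Observed rankings are often incomplete, and whether an item is reported may depend on where it was ranked. Ahmadi Fahandar, Hüllermeier and Couso (2017) model this by *rank-dependent coarsening*: a full ranking is drawn, a set of ranks is drawn independently, and only the ordered list of the items on those ranks is revealed. They distinguish three goals of decreasing strength, namely to estimate the entire model, the distribution of the full rankings, or only a target ranking. Their main theorems achieve the third goal. For the Plackett-Luce (PL) model with distinct weights and pairwise observations, Copeland ranking and three feedback arc set methods are consistent. They expect the first goal to be out of reach in general. More recently, Migali et al. (2026) have studied positional censoring for a broad class of ranking models. Their target, the top $k$ items, is again ordinal.

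Existing guarantees for the PL weights use knowledge of how the data were coarsened. The compared items are chosen independently of the ranking (Hajek et al., 2014), or the ranks involved are known (Azari Soufiani et al., 2014; Khetan and Oh, 2016), or the type of each partial order is observed (Zhao and Xia, 2019). With unknown ranks, a clear majority for one item may be due to a large difference in weights or to a preference for distant ranks. To our knowledge, it has not been shown before that the two explanations can be told apart.

We strengthen consistency for the target ranking to consistency for the entire model. After recalling the setting (Sections 2–4) and defining the estimator (Section 5), we prove that the weights and the coarsening are jointly identifiable for generic parameters (Section 6). This holds for every $K\ge3$ and every set of observation lengths that contains a length of at least two. Maximum likelihood then estimates both at the parametric rate, and it keeps the earlier guarantee for the ranking on the exceptional parameters as well. Section 7 shows that the earlier skepticism is nevertheless justified in a quantitative sense: for pairwise observations and close weights, the necessary sample size has an exponent that grows linearly with $K$.

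## 2. Preliminaries and Notation

There are $K\ge3$ items $a_1,\dots,a_K$, and $[K]=\{1,\dots,K\}$. A ranking $\pi$ puts $a_i$ on position $\pi(i)$. For $A\subseteq[K]$, we write $\pi^{-1}(A)$ for the ordered list of the items on the positions in $A$.

Let $\Theta=\{\theta\in\mathbb R_{>0}^K:\sum_k\theta_k=1\}$. The PL distribution is
$$
\mathrm{pl}_\theta(\pi)=\prod_{r=1}^K\frac{\theta_{\pi^{-1}(r)}}{\theta_{\pi^{-1}(r)}+\dots+\theta_{\pi^{-1}(K)}} .
$$
It does not change when $\theta$ is rescaled, so we use unnormalized weights where convenient. Its restriction to a subset of the items is again PL. In particular, $a_i$ precedes $a_j$ with probability $p_{i,j}(\theta)=\theta_i/(\theta_i+\theta_j)$. For distinct weights, the target ranking $\pi^*$ sorts the items by decreasing weight.

A property holds *generically* if it holds outside the zero set of a polynomial that does not vanish identically on the parameter set. Such a zero set has Lebesgue measure zero. This notion is standard for models with latent variables (Allman et al., 2009). We use three standard facts; for the last two, see van den Dries (1998).

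- **(F1)** If a matrix of rational functions has rank at least $k$ at one point, it has rank at least $k$ generically.
- **(F2)** Sets defined by polynomial equations and inequalities, Boolean operations and real quantifiers are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- **(F3)** If the projection of a semialgebraic subset of $\mathbb R^a\times\mathbb R^b$ to $\mathbb R^a$ has nonempty interior, the set contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^a$.

For example, let $M(\theta)$ be the doubly stochastic matrix with entries $M_{i,r}=\mathrm{pl}_\theta(\pi(i)=r)$. For $\theta_k=t^k$ and $t\to0$, the PL distribution concentrates on the identity ranking, so $M(\theta)$ tends to the identity matrix. By (F1), $M(\theta)$ is generically invertible.

## 3. General Setting and Problems

Fix a nonempty set $L\subseteq[K]$ of observation lengths. Let $\Lambda_L$ be the simplex of probability distributions $\lambda$ on $\mathcal A_L=\{A\subseteq[K]:|A|\in L\}$. An observation is $\tau=\pi^{-1}(A)$, where $\pi\sim\mathrm{pl}_\theta$ and $A\sim\lambda$ are independent and hidden. Its distribution is
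$$
\boldsymbol q_{\theta,\lambda}(\tau)=\sum_{A\in\mathcal A_L}\lambda_A\,\mathrm{pl}_\theta\big(\pi^{-1}(A)=\tau\big). \tag{1}
$$
The data are $N$ independent observations $\tau_1,\dots,\tau_N$. We write $q_{i,j}$ for the probability that an observation contains both $a_i$ and $a_j$, with $a_i$ before $a_j$.

Ahmadi Fahandar et al. (2017) recover $\pi^*$ for $L=\{2\}$. We ask whether $(\theta,\lambda)$ can be recovered, and how much more data this takes.

## 4. Specific Setting: Pairwise Observations

The general problem will be reduced to the case $L=\{2\}$. Here $\lambda=(\lambda_{r,s})_{r<s}$ has $d=K(K-1)/2$ entries, and (1) is the array $(q_{i,j})_{i\ne j}\in\mathbb R^{2d}$ given by
$$
\Phi(\theta,\lambda)=\sum_{r<s}\lambda_{r,s}\,Q^{r,s}(\theta),\qquad Q^{r,s}_{i,j}(\theta)=\mathrm{pl}_\theta\big(\pi(i)=r,\ \pi(j)=s\big).
$$
We regard $\Phi$ as a map on $\Theta\times\mathbb R^d$ and put
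$$
V(\theta)=\operatorname{span}\{Q^{r,s}(\theta):r<s\},\qquad T(\theta,\lambda)=V(\theta)+\operatorname{span}\Big\{\frac{\partial\Phi}{\partial\theta_k}(\theta,\lambda):k\in[K]\Big\}.
$$
By scale invariance, $T(\theta,\lambda)$ is the image of the derivative of $\Phi$ on $\Theta\times\mathbb R^d$. Its dimension is at most $d+K-1$.

For $f\in\mathbb R^K$, let $[f]$ be the array with constant rows, $[f]_{i,j}=f_i$. Let $R$ be the $K$-dimensional space of these arrays. For $\theta\in\Theta$, the space $V(\theta)$ contains
$$
\sum_{s>1}Q^{1,s}=[\theta],\qquad \sum_{r<s}Q^{r,s}=p(\theta),\qquad Q^{1,2}=\Big(\frac{\theta_i\theta_j}{1-\theta_i}\Big)_{i\ne j}. \tag{2}
$$

For $K=3$ and $\theta=\varphi:=(1,2,3)/6$, these arrays are as follows. The last line is an array $\nu$ orthogonal to all three, which the proofs will use.

| $i,j$ | $1,2$ | $2,1$ | $1,3$ | $3,1$ | $2,3$ | $3,2$ |
|---|---|---|---|---|---|---|
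| $6[\varphi]$ | 1 | 2 | 1 | 3 | 2 | 3 |
| $p(\varphi)$ | 1/3 | 2/3 | 1/4 | 3/4 | 2/5 | 3/5 |
| $60\,Q^{1,2}(\varphi)$ | 4 | 5 | 6 | 10 | 15 | 20 |
| $\nu$ | 19 | −8 | −26 | 6 | 16 | −9 |

## 5. Estimation Method

We estimate the weights and the coarsening jointly:
$$
(\hat\theta_N,\hat\lambda_N)\in\operatorname*{arg\,max}_{(\theta',\lambda')\in\Theta\times\Lambda_L}\ \prod_{n=1}^N\boldsymbol q_{\theta',\lambda'}(\tau_n). \tag{3}
$$
If no maximizer exists, the estimate is arbitrary. The predicted ranking $\hat\pi_N$ sorts the items by $\hat\theta_N$. A maximizer puts no mass on lengths that do not occur in the sample, so $L$ need not be known in advance.

## 6. Consistency

**Definition 1:** A parameter $(\theta,\lambda)\in\Theta\times\Lambda_L$ is *identifiable* if no other element of $\Theta\times\Lambda_L$ gives the same distribution (1). Now extend (1) linearly in $\lambda$ to a map on $\Theta\times\mathbb R^{\mathcal A_L}$. A point of this larger set is *regular* if no other point has the same image and the derivative of the map at the point is injective.

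Regular points of $\Theta\times\Lambda_L$ are identifiable. The competing parameters in this definition are arbitrary: they need be neither generic nor close to $(\theta,\lambda)$.

All proofs are in the supplementary material below. The first lemma is the swapping argument of Ahmadi Fahandar et al. (2017, Lemmas 2 and 3), with an explicit factor.

**Lemma 2:** Let $(\theta,\lambda)\in\Theta\times\Lambda_L$ and $i\ne j$. Then $q_{i,j}\le\theta_i/\theta_j$. If $\theta_i\ge\theta_j$, then $q_{i,j}\ge(1+\theta_i-\theta_j)\,q_{j,i}$.

The next three lemmas concern pairwise observations. Consider the property
$$
\dim T(\theta,\lambda)=d+K-1,\quad\text{and}\quad V(\theta')\not\subseteq T(\theta,\lambda)\ \text{ for all }\theta'\in\Theta\setminus\{\theta\}. \tag{4}
$$

**Lemma 3:** For $K=3$, property (4) holds for generic $(\theta,\lambda)\in\Theta\times\mathbb R^d$.

**Lemma 4:** For $K\ge4$ and generic $(\theta,\lambda)\in\Theta\times\mathbb R^d$, the space $T(\theta,\lambda)\cap R$ is spanned by $[\theta]$, and (4) holds.

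Thus, for $K\ge4$, the weights can be read off from the tangent space of the model. Up to scale, that space contains exactly one array with constant rows, and its row values are the weights.

**Lemma 5:** For $L=\{2\}$, generic points of $\Theta\times\mathbb R^d$ are regular.

The step from tangent spaces to global uniqueness adapts an idea from the theory of secant varieties and tensor decompositions (Chiantini and Ciliberto, 2002; Chiantini and Ottaviani, 2012).

**Theorem 6:** Let $K\ge3$. If $L$ contains a length $m\ge2$, then generic parameters in $\Theta\times\Lambda_L$ are regular, and hence identifiable. If $L=\{1\}$, generic parameters are not identifiable.

**Theorem 7:** Let $K\ge3$, let $\theta\in\Theta$ have distinct entries, and let $\lambda\in\Lambda_L$ give positive probability to some set of at least two ranks.

- **(a)** Almost surely, for all sufficiently large $N$, the maximum in (3) is attained and $\hat\pi_N=\pi^*$.
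- **(b)** If $(\theta,\lambda)$ is identifiable, and in particular for generic parameters, $(\hat\theta_N,\hat\lambda_N)\to(\theta,\lambda)$ almost surely.
- **(c)** For generic parameters, the Fisher information $I$, in affine coordinates on $\Theta\times\Lambda_L$, is invertible, and
$$
\sqrt N\,\big((\hat\theta_N,\hat\lambda_N)-(\theta,\lambda)\big)\ \Longrightarrow\ \mathcal N(0,I^{-1}).
$$

Part (a) gives the estimator (3) the guarantee known for Copeland ranking, with no exceptional set. Parts (b) and (c) are the improvement: for generic parameters, they achieve the two stronger goals as well.

## 7. Finite Sample Performance

Theorem 7 concerns a fixed parameter. The constants deteriorate quickly when the weights approach each other.

In this section, $L=\{2\}$. Fix $K\ge3$, a vector $u\in\mathbb R^K$ with distinct entries, and $\lambda\in\Lambda_{\{2\}}$ with positive entries. For small $\varepsilon>0$, let $\theta^\varepsilon\in\Theta$ be proportional to $(1+\varepsilon u_k)_k$. The constants below depend only on $K$, $u$ and $\lambda$.

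**Lemma 8:** There are $c_0,C>0$ such that, for all $0<\varepsilon,\gamma\le c_0$, some $\lambda'\in\Lambda_{\{2\}}$ satisfies
$$
\big\|\Phi(\theta^{(1+\gamma)\varepsilon},\lambda')-\Phi(\theta^\varepsilon,\lambda)\big\|\le C\,\gamma\,\varepsilon^{K-1}.
$$

A change of the coarsening can therefore hide a stretching of the weights in all terms up to order $K-2$. This resembles the moment matching behind lower bounds for finite mixtures (Heinrich and Kahn, 2018). Define the *spread* of the weights by $\rho(\theta)=\log(\max_k\theta_k/\min_k\theta_k)$.

**Theorem 9:** There are $c_0,c,C>0$ such that the following holds for all $0<\varepsilon,\gamma\le c_0$. Suppose an estimator $\hat\rho$ satisfies $|\hat\rho-\rho|\le\gamma\rho/4$ with probability at least $2/3$ under each of the two parameters in Lemma 8. Then
$$
N\ge c\,\gamma^{-2}\,\varepsilon^{-(2K-2)}.
$$
Under both parameters, Copeland ranking returns $\pi^*$ with probability at least $2/3$ once $N\ge C\varepsilon^{-2}$.

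The theorem applies in particular to the uniform $\lambda$, which causes no bias at all. The cost comes from not knowing the coarsening.

## 8. Summary and Conclusion

Under rank-dependent coarsening of PL rankings, pairwise comparisons generically determine the weights and the coarsening, and so do longer observations. Maximum likelihood estimates both at the parametric rate. For close weights and pairwise data, however, this can take far more observations than finding the target ranking.

Three questions remain open. First, we do not describe the exceptional set explicitly. Our results therefore do not decide identifiability for a prescribed coarsening, such as one concentrated on a single pair of ranks, and it is possible that all parameters with distinct weights are identifiable. Second, we do not show that the exponent $2K-2$ is attained. Third, we do not address the computational cost of (3).

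## Supplementary Material

### A. Proof of Lemma 2

An observation can list $a_i$ before $a_j$ only if the full ranking does. Hence $q_{i,j}\le p_{i,j}\le\theta_i/\theta_j$.

Let $\theta_i\ge\theta_j$ and $\pi(i)=r<s=\pi(j)$, and let $\pi'$ be $\pi$ with the two items exchanged. Write $w_m$ for the total weight of the other items on positions $m,\dots,K$. Then
$$
\frac{\mathrm{pl}_\theta(\pi)}{\mathrm{pl}_\theta(\pi')}=\prod_{m=r+1}^s\frac{w_m+\theta_i}{w_m+\theta_j}\ge1+\theta_i-\theta_j .
$$
For both rankings, the two items are retained with probability $\sum_{A\supseteq\{r,s\}}\lambda_A$. Summing over $\pi$ gives the claim. ∎

### B. Proof of Lemma 3

**The tangent space at one point.** Take $\theta=\varphi$ and $\lambda=\mathbf 1$, the all-ones vector, so that $\Phi(\cdot,\mathbf 1)=p$. The directional derivatives of $p$ are the arrays $\big((\xi_i-\xi_j)\,p_{i,j}\,p_{j,i}\big)_{i\ne j}$ with $\xi\in\mathbb R^3$. An array $z$ is orthogonal to all of them if and only if
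$$
\tfrac29(z_{1,2}-z_{2,1})=-\tfrac3{16}(z_{1,3}-z_{3,1})=\tfrac6{25}(z_{2,3}-z_{3,2}).
$$
The array $\nu$ of Section 4 satisfies this with common value $6$. It is also orthogonal to the three arrays (2), which span $V(\varphi)$.

If the common value is $0$, then $z$ is symmetric. Orthogonality to $V(\varphi)$ is then a linear system with rows $(1,1,1)$, $(3,4,5)$, $(9,16,35)$. Its determinant is $12$, so $z=0$. Consequently,
$$
T(\varphi,\mathbf 1)=\nu^\perp,\qquad\text{and the row sums of }\nu\text{ are }(-7,8,-3). \tag{5}
$$

**Generic points.** By (F1), $\dim T(\theta,\lambda)=5$ generically. Taking cofactors gives a normal vector $\nu(\theta,\lambda)$ that is rational in the parameters. Scale it by a constant so that it equals $\nu$ at $(\varphi,\mathbf 1)$. Let $b=(b_1,b_2,b_3)$ be its row sums, and put $\omega=(0,-b_3,b_2)$. Generically $\omega\ne0$. Since $b\cdot\theta=\langle\nu(\theta,\lambda),[\theta]\rangle=0$ and $\theta_1>0$, the vectors $6\theta$ and $\omega$ then form a basis of the plane $b^\perp$.

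For unnormalized $\theta'$, put $\Pi=(\theta_1'+\theta_2')(\theta_1'+\theta_3')(\theta_2'+\theta_3')$ and
$$
F_3(\theta')=\Pi\,\langle\nu(\theta,\lambda),p(\theta')\rangle,\qquad F_4(\theta')=\Pi\,(\theta_1'+\theta_2'+\theta_3')\,\langle\nu(\theta,\lambda),Q^{1,2}(\theta')\rangle .
$$
These are homogeneous polynomials in $\theta'$ of degrees 3 and 4. By (2), if $V(\theta')\subseteq T(\theta,\lambda)$, then $\theta'\in b^\perp$ and $F_3(\theta')=F_4(\theta')=0$. This applies in particular to $\theta'=\theta$.

Restrict $F_3$ and $F_4$ to $b^\perp$, using the basis $6\theta,\omega$. The $7\times7$ Sylvester matrix of the two binary forms is rational in $(\theta,\lambda)$. At $(\varphi,\mathbf 1)$, substituting $\theta'=(1,2,3)+t(0,3,8)$ gives
$$
F_3=-24\,t^2(19+46t),\qquad F_4=-24\,t\,(14+96t+271t^2+264t^3).
$$
Both polynomials have full degree. The root $0$ of $F_4$ is simple, and $-19/46$ is not a root of $F_4$, because $19$ does not divide $14$. Their greatest common divisor thus has degree one, and the Sylvester matrix has rank $6$.

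By (F1), the rank is generically at least $6$. Two non-proportional common zeros would force it to be at most $5$. Generically, therefore, $V(\theta')\subseteq T(\theta,\lambda)$ implies that $\theta'$ is proportional to $\theta$. ∎

### C. Proof of Lemma 4

Since $[\theta]\in T\cap R$, we always have $\dim(T+R)\le(d+K-1)+K-1$. Suppose that equality holds:
$$
\dim\big(T(\theta,\lambda)+R\big)=d+2K-2. \tag{6}
$$
Then $\dim T=d+K-1$, and $T\cap R$ is spanned by $[\theta]$. If $V(\theta')\subseteq T$, then $[\theta']\in T\cap R$ by (2), so $\theta'=\theta$.

By (F1), it remains to establish (6) at one point for each $K\ge4$. We take $\lambda=\mathbf 1$, for which the space in (6) is
$$
W(\theta)=V(\theta)+R+\operatorname{span}\{\partial p/\partial\theta_k:k\in[K]\}.
$$
We argue by induction on $K$. In both steps we use that vectors with linearly independent limits are linearly independent near the limit.

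**The case $K=4$.** We must show that $W=\mathbb R^{12}$ at some point. Label the items $0,1,2,3$, give them the weights $(1,\eta\varphi_1,\eta\varphi_2,\eta\varphi_3)$, and let $\eta\to0$. All ranking probabilities are analytic at $\eta=0$. In the limit, item $0$ comes first and the others follow $\mathrm{pl}_\varphi$. Split an array into row $0$, column $0$, and the block of entries with $i,j\ge1$. Consider the following elements of $W$.

(i) The arrays $Q^{1,2},Q^{1,3},Q^{1,4}$. Their limits vanish outside row $0$. On row $0$, they are the columns of the invertible matrix
$$
M(\varphi)=\frac1{60}\begin{pmatrix}10&15&35\\20&24&16\\30&21&9\end{pmatrix}.
$$

(ii) The arrays $Q^{r,s}$ with $r\ge2$, and the derivatives of $p$ with respect to $\varphi_1,\varphi_2,\varphi_3$. Their limits vanish outside the block. On the block, they span the three-item space $T(\varphi,\mathbf 1)=\nu^\perp$.

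(iii) The sum of the following three arrays, where $i,j\ge1$:

| array | entry $(0,j)$ | entry $(i,0)$ | entry $(i,j)$ |
|---|---|---|---|
| $\partial p/\partial\eta$ | $-\varphi_j+O(\eta)$ | $\varphi_i-2\eta\varphi_i^2+O(\eta^2)$ | $0$ |
| $(1+\eta)\,Q^{1,2}$ | $\varphi_j$ | $\eta\varphi_i+O(\eta^2)$ | $O(\eta^2)$ |
| $(1+\eta)^2(Q^{2,3}+Q^{2,4})$ | $O(\eta)$ | $O(\eta^2)$ | $(1+\eta)\varphi_i+O(\eta^2)$ |

The table follows from $p_{i,0}=\eta\varphi_i/(1+\eta\varphi_i)$ and from these identities, valid for all $i\ne j$:
$$
(1+\eta)\,Q^{1,2}_{i,j}=\frac{\theta_i\theta_j}{1+\eta-\theta_i},\qquad(1+\eta)\,(Q^{2,3}+Q^{2,4})_{i,j}=\sum_{k\ne i,j}\frac{\theta_k\theta_i}{1+\eta-\theta_k}.
$$
From the sum, subtract $[f]\in R$ with $f_0=0$ and $f_i=(1+\eta)\varphi_i-2\eta\varphi_i^2$, and divide by $\eta$. The result converges. Its limit vanishes on column $0$ and has block entries $2\varphi_i^2$. By (5), the inner product of this block with $\nu$ is $2(-7+32-27)/36\ne0$.

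(iv) The indicator arrays of rows $1,2,3$, which lie in $R$. On column $0$, they are the three unit vectors.

The limits in (i)–(iii) span all arrays that vanish on column $0$. Together with (iv), they span $\mathbb R^{12}$. Hence $W=\mathbb R^{12}$ for small $\eta>0$.

**From $K$ to $K+1$.** By the induction hypothesis and (F1), choose $\theta$ with distinct entries such that $\dim W(\theta)=d+2K-2$ and $M(\theta)$ is invertible. Add an item $K+1$ of weight $\eta\to0$. In the limit, it comes last. Split an array into the old block, the new column and the new row. We use three groups of elements of $W(\theta,\eta)$.

- The arrays $Q^{r,K+1}$ for $r\le K$. Their limits vanish outside the new column, where they are the $K$ independent columns of $M(\theta)$.
- The arrays $Q^{r,s}$ for $s\le K$, the indicators of the old rows, and $\partial p/\partial\theta_k$ for $k\le K$. Their limits vanish on the new row, and their old blocks span $W(\theta)$.
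- The indicator of the new row, and $\partial p/\partial\eta$. On the new row, their limits are $(1)_j$ and $(1/\theta_j)_j$, which are independent.

The limits therefore span a space of dimension at least $K+(d+2K-2)+2$. This equals $\binom{K+1}2+2(K+1)-2$, which proves (6) for $K+1$ items and small $\eta$. ∎

### D. Proof of Lemma 5

Consider the semialgebraic set
$$
\{(\theta,\lambda,\theta',\lambda')\in(\Theta\times\mathbb R^d)^2:\ \theta'\ne\theta,\ \Phi(\theta',\lambda')=\Phi(\theta,\lambda)\},
$$
and let $Z$ be its projection to the coordinates $(\theta,\lambda)$.

Suppose that $Z$ has nonempty interior. By (F3), there is a $C^1$ map $\psi:(\theta,\lambda)\mapsto(\theta',\lambda')$ on a nonempty open set, with $\theta'\ne\theta$ and $\Phi\circ\psi=\Phi$. By Lemmas 3 and 4, some point of this open set satisfies (4). At that point, the chain rule gives
$$
T(\theta,\lambda)\subseteq T(\theta',\lambda').
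$$
The left side has the largest possible dimension, $d+K-1$, so the two spaces are equal. Then $V(\theta')\subseteq T(\theta,\lambda)$, which contradicts (4).

Hence $Z$ has empty interior. By (F2), a generic point lies outside $Z$ and satisfies (4). At such a point the derivative of $\Phi$ is injective, and in particular the arrays $Q^{r,s}(\theta)$ are linearly independent. Any point with the same image has $\theta'=\theta$, and therefore $\lambda'=\lambda$. ∎

### E. Proof of Theorem 6

**Extracting pairs.** Fix $m\in L$ with $m\ge2$. For real numbers $w=(w_{a,b})_{1\le a<b\le m}$, define $\lambda*w\in\mathbb R^d$ by
$$
(\lambda*w)_{r,s}=\sum_{A=\{A_1<\dots<A_m\}}\lambda_A\sum_{a<b}w_{a,b}\,\mathbb I\big[(A_a,A_b)=(r,s)\big].
$$
Then
$$
\Phi(\theta,\lambda*w)_{i,j}=\sum_{a<b}w_{a,b}\ \boldsymbol q_{\theta,\lambda}\big(\tau\text{ has length }m,\text{ with items }i,j\text{ in places }a,b\big). \tag{7}
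$$
For fixed $w$, the right side is a linear function of $\boldsymbol q_{\theta,\lambda}$.

We claim that the map $(\lambda,w)\mapsto\lambda*w$ is *dominant*, meaning that no nonzero polynomial vanishes on its image. This is clear for $m=K$.

For $m=K-1$, differentiate at the point where $w=\mathbf 1$ and $\lambda$ is the unit mass on $[K-1]$. Varying $w$ gives all vectors supported on the pairs with $s\le K-1$. For $z\le K-1$, varying $\lambda_{[K]\setminus\{z\}}$ gives a vector whose entry at $(r,K)$ is $\mathbb I[r\ne z]$. The matrix $(\mathbb I[r\ne z])$ of size $K-1\ge2$ is invertible. The derivative is thus surjective, and the image contains an open set.

For smaller $m$, compose these one-step maps, passing from $m$ ranks to $m+1$ and so on up to $K$. The composition is dominant. Its values have the form $\lambda*w$, because a composition of increasing injections $[m]\to[m+1]\to\dots\to[K]$ is an increasing injection. This proves the claim.

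**Recovering $\theta$.** By Lemma 5, there is a nonzero polynomial $G$ outside whose zero set the pairwise model is regular. By the claim, we can fix $w$ such that $G(\theta,\lambda*w)$ is a nonzero polynomial in $(\theta,\lambda)$. Consider a point at which it does not vanish. By (7), every point with the same image under (1) has the same $\theta$. By differentiating (7), every vector in the kernel of the derivative of (1) has zero $\theta$-component.

**Recovering $\lambda$.** For $\theta_k=t^k$ and $t\to0$, the value of $\boldsymbol q_{\theta,\lambda}$ at the increasing list of the elements of $A$ tends to $\lambda_A$. By (F1), the linear map $\lambda\mapsto\boldsymbol q_{\theta,\lambda}$ is injective for generic $\theta$. Together with the previous step, this shows that generic points of $\Theta\times\mathbb R^{\mathcal A_L}$ are regular.

The set of non-regular points is semialgebraic, has empty interior, and is invariant under positive scaling of $\lambda$. Its intersection with $\Theta\times\Lambda_L$ therefore has empty relative interior. The first assertion follows from (F2).

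**The case $L=\{1\}$.** Here $\boldsymbol q_{\theta,\lambda}=M(\theta)\lambda$. Generically, $M(\theta)$ is invertible and $\lambda$ is positive. For every $\theta'$ near $\theta$, the vector $\lambda'=M(\theta')^{-1}M(\theta)\lambda$ is then positive, sums to one, and gives the same distribution. ∎

### F. Proof of Theorem 7

**(a)** All $q_{i,j}$ are positive. Almost surely, every ordered pair of items therefore eventually occurs in some observation. From then on, Lemma 2 bounds the likelihood at $(\theta',\lambda')$ by $\min_{i\ne j}\theta_i'/\theta_j'$. The likelihood at the true parameter is positive, so the maximization can be restricted to a compact set, and a maximizer exists.

Let $\boldsymbol e_N$ be the empirical distribution and $\hat{\boldsymbol q}_N$ the fitted one. By (3) and the strong law of large numbers,
$$
\mathrm{KL}(\boldsymbol e_N\,\|\,\hat{\boldsymbol q}_N)\le\mathrm{KL}(\boldsymbol e_N\,\|\,\boldsymbol q_{\theta,\lambda})\to0\quad\text{almost surely.}
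$$
Pinsker's inequality gives $\hat{\boldsymbol q}_N\to\boldsymbol q_{\theta,\lambda}$. If $\theta_i>\theta_j$, then $q_{i,j}>q_{j,i}$ by Lemma 2, so the same inequality eventually holds for $\hat{\boldsymbol q}_N$. Lemma 2, applied to the fitted parameter, then forces $\hat\theta_{N,i}>\hat\theta_{N,j}$.

**(b)** By Lemma 2, eventually $\hat\theta_{N,i}/\hat\theta_{N,j}\ge q_{i,j}/2$ for all $i\ne j$. The estimates thus stay in a compact subset of $\Theta\times\Lambda_L$. Every limit point has the distribution $\boldsymbol q_{\theta,\lambda}$, and hence equals $(\theta,\lambda)$.

**(c)** We use the following form of the theorem of Birch (1964). Consider a smooth model on a finite sample space. Suppose the true parameter is interior, all true cell probabilities are positive, and the derivative there is injective. Suppose also that every sequence of parameters whose distributions converge to the true distribution converges to the true parameter. Then the Fisher information is invertible, and the maximum likelihood estimator has the limit law stated in (c).

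Generically, $\lambda$ has positive entries, which gives the first two conditions. The third holds by Theorem 6. The fourth follows from the argument in (b), which applies to any such sequence. ∎

### G. Proof of Lemma 8

Put $J=K-2$. Let $\mathcal P$ be the space of polynomials in two variables of degree at most $J$; it has dimension $d$. We use the following interpolation fact.

- **(F4)** If $c_1,\dots,c_K$ are distinct and $f\in\mathcal P$ vanishes at all points $(c_r,c_s)$ with $r<s$, then $f=0$.

Indeed, $f(x,y)$ has $K-1$ zeros on the line $y=c_K$, so it is divisible by $y-c_K$, and induction on $K$ applies to the quotient.

Fix $i\ne j$. Write $\theta_k=1+v_k$, $x=v_i$ and $y=v_j$, and call the remaining $J$ indices *the others*. Throughout, power series in $v$ are truncated after degree $J$.

The polynomials in $v$ that are symmetric in the others are freely generated by $x$, $y$ and the power sums $\sigma_e=\sum_{k=1}^Kv_k^e$ for $1\le e\le J$. Let $\Psi$ be the ring homomorphism that sets all $\sigma_e$ to zero. It respects degrees, and
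$$
\Psi\Big(\sum_{k\ne i,j}v_k^e\Big)=-x^e-y^e\qquad(1\le e\le J). \tag{8}
$$

**Lemma 10:** The $d$ polynomials $\Psi\big(Q^{r,s}_{i,j}(1+v)\big)$, $r<s$, form a basis of $\mathcal P$.

*Proof.* It suffices to show that they span $\mathcal P$.

**Step 1: A simpler family.** Let $1\le m<n\le K$. Choose disjoint sets $S,S'$ of others uniformly at random, independently of $\pi$, with sizes $a=n-m-1$ and $b=m-1$. Consider the event that item $i$ precedes all of $S\cup S'\cup\{j\}$ and item $j$ precedes all of $S'$.

Given $\pi$, the probability of this event depends only on $(\pi(i),\pi(j))$, and it is zero unless $\pi(i)<\pi(j)$. Its unconditional probability is therefore a linear combination of the $Q^{r,s}_{i,j}$ with constant coefficients. By the PL formula, this probability equals
$$
(1+x)(1+y)\ \mathbb E\,\frac1{(n+X)(m+Y)},\qquad X=x+y+\sum_{k\in S\cup S'}v_k,\quad Y=y+\sum_{k\in S'}v_k .
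$$
The factor $(1+x)(1+y)$ is invertible in the truncated ring. So it suffices to show that $\mathcal P$ is spanned by
$$
F_{n,m}=\sum_{k+l\le J}(-1)^{k+l}\,n^{-k}m^{-l}\,\mu_{k,l}(n,m),\qquad\mu_{k,l}(n,m)=\Psi\big(\mathbb E\,X^kY^l\big). \tag{9}
$$
Each $\mu_{k,l}(n,m)$ is a homogeneous polynomial (a *form*) of degree $k+l$ in $(x,y)$.

**Step 2: Dependence on $n$ and $m$.** Write $(c)_g=c(c-1)\cdots(c-g+1)$. Each term in the expansion of $X^kY^l$ requires $g\le l$ distinct indices to lie in $S'$, and $h\le k$ further distinct indices to lie in $S\cup S'$. This has probability
$$
(m-1)_g\,(n-2-g)_h\,/\,(J)_{g+h}.
$$
Thus $\mu_{k,l}$ extends to a polynomial in $(n,m)$ of degree at most $k$ in $n$ and at most $l$ in $m$. By (F4), this is its only polynomial extension of total degree at most $J$. In particular, $\mu_{k,l}(0,0)$ is well defined.

**Step 3: For $D\le J$, the forms $\mu_{k,l}(0,0)$ with $k+l=D$ span all forms of degree $D$.** Put $\kappa(x,t)=e^{xt}-1$ and $z=t+w$. Then
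$$
e^{tX+wY}=e^{xt+yz}\prod_{k\in S}\big(1+\kappa(v_k,t)\big)\prod_{k\in S'}\big(1+\kappa(v_k,z)\big).
$$
Expanding the products and taking expectations gives
$$
\mathbb E\,e^{tX+wY}=e^{xt+yz}\sum_{g+h\le J}\frac{(a)_g(b)_h}{(J)_{g+h}}\ [\alpha^g\beta^h]\prod_{k\ne i,j}\big(1+\alpha\kappa(v_k,t)+\beta\kappa(v_k,z)\big),
$$
where $[\alpha^g\beta^h]$ extracts a coefficient. By taking logarithms and using (8), we see that $\Psi$ maps the last product to
$$
\big(1+\alpha\kappa(x,t)+\beta\kappa(x,z)\big)^{-1}\big(1+\alpha\kappa(y,t)+\beta\kappa(y,z)\big)^{-1}.
$$

The resulting expression is a polynomial of total degree at most $J$ in $(a,b)$, and hence in $(n,m)$. By Step 2, we may evaluate it at $n=m=0$, that is, at $a=b=-1$. There $(a)_g(b)_h=(-1)^{g+h}g!\,h!$, and the signs cancel against those of the two geometric series. We obtain
$$
\sum_{k+l\le J}\mu_{k,l}(0,0)\frac{t^kw^l}{k!\,l!}=e^{xt+yz}\sum_{e=0}^J\frac{\Gamma_e}{(J)_e}, \tag{10}
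$$
where
$$
\Gamma_e=\sum_{g_1+h_1+g_2+h_2=e}\frac{(g_1+h_1)!\,(g_2+h_2)!\,(g_1+g_2)!\,(h_1+h_2)!}{g_1!\,h_1!\,g_2!\,h_2!}\ \kappa(x,t)^{g_1}\kappa(x,z)^{h_1}\kappa(y,t)^{g_2}\kappa(y,z)^{h_2}.
$$

For $0\le c\le e$, let $\mathbf x^c$ be the list of $c$ copies of $x$ followed by $e-c$ copies of $y$. Define $\mathbf t^c$ in the same way from $t$ and $z$. The factorial coefficient above counts the bijections between $\mathbf x^{g_1+h_1}$ and $\mathbf t^{g_1+g_2}$ that produce the four kinds of pairs $g_1,h_1,g_2,h_2$ times. Hence $\Gamma_e$ is a sum of permanents:
$$
\Gamma_e=\sum_{c,c'=0}^e\frac1{e!}\sum_{\sigma,\sigma'}\ \prod_{r=1}^e\kappa\big(\mathbf x^c_{\sigma(r)},\mathbf t^{c'}_{\sigma'(r)}\big),
$$
where $\sigma$ and $\sigma'$ range over the permutations of $[e]$. Inserting $\kappa(x,t)=\sum_{k\ge1}x^kt^k/k!$ yields
$$
\Gamma_e=\sum_{k_1,\dots,k_e\ge1}\frac{f_{\mathbf k}(x,y)\,f_{\mathbf k}(t,z)}{e!\,k_1!\cdots k_e!},\qquad f_{\mathbf k}(x,y)=\sum_{c=0}^e\sum_\sigma\prod_{r=1}^e\big(\mathbf x^c_{\sigma(r)}\big)^{k_r}.
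$$

Moreover, $\Gamma_0=1$, all $(J)_e$ in (10) are positive, and $e^{xt+yz}=\sum_{k,l}x^ky^l\,t^kz^l/(k!\,l!)$. The part of (10) of degree $D$ in $(x,y)$ is therefore a positive combination of products $f(x,y)f(t,z)$. Here the $f$ are forms of degree $D$, and they include all monomials of that degree. The coefficient matrix of this part is thus positive definite, and in particular invertible. The change of variables from $(t,z)$ to $(t,w)$ is invertible as well. So the coefficients of the monomials $t^kw^l$ with $k+l=D$ span all forms of degree $D$ in $(x,y)$.

**Step 4: Conclusion.** Suppose that a nonzero linear functional $\ell$ on $\mathcal P$ annihilates all $F_{n,m}$. Let $D$ be the largest degree of a form on which $\ell$ is nonzero. By (9) and Step 2, $\ell(F_{n,m})$ is a polynomial in $(1/m,1/n)$ of total degree at most $D$. Its part of degree $D$ is
$$
(-1)^D\sum_{k+l=D}n^{-k}m^{-l}\,\ell\big(\mu_{k,l}(0,0)\big).
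$$
By (F4) with $c_r=1/r$, this polynomial vanishes identically. Step 3 then shows that $\ell$ vanishes on all forms of degree $D$, a contradiction. ∎

*Proof of Lemma 8.* Write the Taylor polynomial of degree $J$ of $\Phi(1+v,\lambda)_{i,j}$ in terms of $x,y,\sigma_1,\dots,\sigma_J$. By symmetry, this expression is the same for all pairs $(i,j)$. Substituting $\sigma_e=\varepsilon^e\sum_ku_k^e$ defines a linear map $H_\varepsilon:\mathbb R^d\to\mathcal P$ that is polynomial in $\varepsilon$. Uniformly for bounded $\lambda$,
$$
\Phi(\theta^\varepsilon,\lambda)_{i,j}=(H_\varepsilon\lambda)(\varepsilon u_i,\varepsilon u_j)+O(\varepsilon^{K-1}). \tag{11}
$$

By Lemma 10, $H_0$ is invertible. For $(\varepsilon,\gamma)$ near $(0,0)$, we can therefore define $\tilde\lambda\in\mathbb R^d$ by
$$
\big(H_{(1+\gamma)\varepsilon}\tilde\lambda\big)(x,y)=(H_\varepsilon\lambda)\Big(\frac x{1+\gamma},\frac y{1+\gamma}\Big).
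$$
This vector is analytic in $(\varepsilon,\gamma)$ and equals $\lambda$ when $\gamma=0$. Its entries are thus positive near $(0,0)$.

The difference $\Phi(\theta^{(1+\gamma)\varepsilon},\tilde\lambda)-\Phi(\theta^\varepsilon,\lambda)$ is also analytic. It vanishes for $\gamma=0$, and by (11) it is $O(\varepsilon^{K-1})$ for each $\gamma$. Its power series is therefore divisible by $\gamma\varepsilon^{K-1}$.

The entries of each $Q^{r,s}$ sum to one. Summing the entries of the difference thus gives $\sum\tilde\lambda_{r,s}=1+O(\gamma\varepsilon^{K-1})$. The normalized vector $\lambda'=\tilde\lambda/\sum\tilde\lambda_{r,s}$ has the required properties. ∎

### H. Proof of Theorem 9

As $\varepsilon\to0$, all entries of both distributions tend to $1/(K(K-1))$, uniformly in the coarsening. By Lemma 8, their $\chi^2$-divergence, and hence their Kullback-Leibler divergence, is $O(\gamma^2\varepsilon^{2K-2})$.

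The function $\varepsilon\mapsto\rho(\theta^\varepsilon)$ vanishes at $0$ and has derivative $\max_ku_k-\min_ku_k+O(\varepsilon)$. For sufficiently small $c_0\le1$, this gives
$$
\rho(\theta^{(1+\gamma)\varepsilon})\ge(1+0.9\gamma)\,\rho(\theta^\varepsilon).
$$
Since $(1+0.9\gamma)(1-\gamma/4)>1+\gamma/4$, the two intervals of acceptable estimates are disjoint. The two sample distributions must therefore have total variation distance at least $1/3$. Pinsker's inequality yields $N\cdot O(\gamma^2\varepsilon^{2K-2})\ge2/9$, which is the lower bound.

Under either parameter, Lemma 2 shows that $q_{i,j}-q_{j,i}\ge c'\varepsilon$ whenever $u_i>u_j$, for some constant $c'>0$. By Hoeffding's inequality, all empirical pairwise majorities agree with $\pi^*$ with probability at least $1-d\exp(-Nc'^2\varepsilon^2/2)$. Copeland ranking sorts the items by the number of majorities they win, so it returns $\pi^*$ on this event. ∎
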